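# Limits of dynamic tracking for sampled-data unicycle robots with few leaders and proximity networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a reference heading may vary before sampled-data unicycle robots, coupled by a proximity network, stop following their leaders. The known sufficient condition bounds the total variation of the reference. We consider $n$ followers and between $n^{\kappa}$ and $n^{1/2-\kappa}$ leaders placed at random in the unit square. The leaders adopt the reference outright, the interaction radius is $n^{-o(1)}$, and the distance covered per sampling period is a small, but not polynomially small, multiple of the proportion of leaders. We show that a bound on a quadratic variation keeps the group together while the accumulated tracking error is at most $n^{1/2-\kappa}$, and that this bound is sharp up to a constant. We then construct a state-dependent reference with arbitrarily small jumps that separates all followers from all leaders at accumulated error at most $n^{1/2+\kappa}$. Its total variation is bounded independently of the size of the jumps. Thus the exponent $1/2$ is exact, and no sum $\sum\psi(D_k)$ over the jumps $D_k$, with $\psi(x)=o(x)$, can replace the total variation for all time.

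## 1 Introduction

A few informed robots can steer a large group whose other members only imitate their neighbors. When neighbors are defined by distance, steering has a cost. While the followers adjust their headings, the leaders slide through the group, and they may eventually leave it. Such splitting is seen in numerical studies of animal groups (Couzin, Krause, Franks, & Levin, 2005; Bernardi, Eftimie, & Painter, 2021).

Synchronization from random initial states, without connectivity assumptions, was established by Tang and Guo (2007) and Liu and Guo (2009). Liu, Han, and Hu (2011) gave a sufficient proportion of leaders for a constant reference. Time-varying references can be tracked under graph conditions by specially designed protocols (Ren, 2007; Cao & Ren, 2012). For plain alignment rules, the usual hypothesis is that the leader's acceleration is integrable, as in the Cucker–Smale results of Shen (2007) and Pignotti and Reche Vallejo (2017).

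The closest result is the dynamic tracking theorem of Liu, Wang, Wang, Dong, and Hu (2016, Section 3.3) for sampled-data unicycles. Their reference heading is piecewise constant, and each value is held until the followers are within a tolerance $\varepsilon$ of it. For a bounded initial value and jumps $D_k$, their sufficient condition is

$$\vartheta\alpha\ \ge\ \frac{Ch}{r}\Big(1+\sum_kD_k\Big).\tag{1}$$

Here $\alpha$ is the ratio of leaders to followers, $r$ is the radius, $h$ is the desired speed times the dwell time, and $\vartheta\in(0,1]$ is the weight that a leader gives to the reference. The condition applies when $\sqrt{\log n/n}\ll r\ll1$ and $h\gg\log n/(nr)$. We know of no later weakening of its dependence on the $D_k$, and of no converse for that dependence.

This paper examines how far that dependence can be improved. We take $\vartheta=1$, where (1) is least demanding. We assume that there are between $n^\kappa$ and $n^{1/2-\kappa}$ leaders, and that $r$ and $h/\alpha$ are small but at least $n^{-o(1)}$. The contributions are as follows.

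(i) The condition $\alpha\ge Ch\big(1+\sum D_k(D_k+\varepsilon)\big)$ keeps the group together while the accumulated tracking error is at most $n^{1/2-\kappa}$. It guarantees tracking for all time if $\sum D_k\le n^{1/2-\kappa}$.

(ii) A zigzag reference shows that this condition is sharp up to the constant.

(iii) The quadratic condition does not work indefinitely. A state-dependent reference with arbitrarily small jumps, and arbitrarily small $\sum D_k^2$, splits the group at accumulated error at most $n^{1/2+\kappa}$. Consequently $\sum D_k$ in (1) cannot be replaced by $\sum\psi(D_k)$ for any $\psi(x)=o(x)$.

The construction in (iii) is the main result. It uses both the sampling and the sharp neighborhood boundary: under a suitable dither, that boundary becomes a barrier with which a leader pushes followers.

Section 2 formulates the problem and proves (i) and (ii). Section 3 proves (iii), and Section 4 concludes. The estimates on the initial positions are proved in the appendix.

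*Notations.* The plane is $\mathbb C$, $|B|$ is the area of a set $B$, and $\|\cdot\|$ is the maximum norm. Positive absolute constants are denoted by $c$ and $C$, and $O(\cdot)$ hides an absolute constant. We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le C(\log n/(r\lambda))^Cb$, where $\lambda=h/\alpha$. Under our assumptions this factor is $n^{o(1)}$. Time arguments are often omitted, and $x^+$ means $x(k+1)$.

## 2 Dynamic Tracking with Many Small Turns

### 2.1 Problem Formulation

Consider $n$ followers and $m=\alpha n$ leaders with dynamics $\dot X_i=v_ie^{\mathrm i\theta_i}$. Let $v$ be the desired speed, let $\tau$ be the dwell time, and put $h=v\tau$. Time is counted in units of $\tau$. Headings are real numbers. Headings and speeds are linear between sampling instants.

The heading of a follower at instant $k+1$ is the average, at instant $k$, of the headings of all robots at distance less than $r$ from it, itself included. The same rule applies to speeds. At each instant $k\ge1$, every leader has speed $v$ and heading $g(k)\in[-\pi,\pi]$, the reference value read at instant $k-1$. This is the closed loop of Liu et al. (2016) with $\vartheta=1$.

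Below, $j$ and $l$ index followers and $a$ indexes leaders. Put

$$E(k)=\max_j|\theta_j(k)-g(k)|,\qquad D_k=|g(k+1)-g(k)|.$$

A reference is *$\varepsilon$-admissible* if $D_k=0$ whenever $E(k)>\varepsilon$. Its total variation, its quadratic variation and the accumulated error are

$$T=\sum_kD_k,\qquad V=\sum_kD_k(D_k+\varepsilon),\qquad L(k)=h\sum_{s=1}^kE(s).$$

The group *splits* at $k_1$ if no follower has a leader neighbor at any instant $k\ge k_1$.

**Assumption 1.** The initial positions $\xi_j$ of the followers and $\zeta_a$ of the leaders are independent and uniform in $Q=[0,1]^2$. The initial headings in $[-\pi,\pi]$ and speeds in $[0,v]$ are arbitrary.

**Assumption 2.** For a fixed $\kappa\in(0,1/4]$,

$$n^\kappa\le m\le n^{1/2-\kappa},\qquad n^{-o(1)}\le r\le\tfrac1{10},\qquad n^{-o(1)}\le\lambda\le c_0,$$

where $c_0\le1$ is the absolute constant fixed in the proof of Theorem 1.

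Assumption 2 remains true when $\kappa$ is decreased. It is compatible with (1). For example, with $m=\lfloor n^{1/4}\rfloor$, $r=1/\log n$ and $\lambda=1/\log^3n$, condition (1) allows $T$ up to order $\log^2n$.

As in Tang and Guo (2007) and Liu and Guo (2009), we compare the moving graph with the initial one. Let $A_{jl}=\mathbf 1\{|\xi_j-\xi_l|<r\}$, and put

$$d_j=\sum_lA_{jl},\qquad P=(A_{jl}/d_j),\qquad W=\sum_jd_j,\qquad\langle x\rangle=\frac1W\sum_jd_jx_j .$$

Then $\langle Px\rangle=\langle x\rangle$. Let $\|\cdot\|_0$ be the operator norm on vectors with $\langle x\rangle=0$.

**Lemma 1.** Under Assumptions 1 and 2, the following hold almost surely for large $n$.

1) Every Boolean combination $B$ of at most six discs and half-planes contains $n|B\cap Q|+O(\sqrt{n|B\cap Q|\log n}+\log n)$ of the points $\xi_j$. The same holds for the points $\zeta_a$, with $m|B\cap Q|$ in place of $n|B\cap Q|$.

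2) $\sum_{t\ge0}\|P^t\|_0\lesssim1$.

We work on this event from now on. In particular, $cnr^2\le d_j\le Cnr^2$, and a disc of radius $2r$ contains at most $Cmr^2$ points $\zeta_a$. An annulus of radius $r$ and half-width $t\le r$ contains $\tilde O(nt+1)$ points $\xi_j$ and $\tilde O(mt+1)$ points $\zeta_a$.

From instant $1$ on, the leaders move rigidly, and we use the frame that moves with them. In this frame leader $a$ rests within $h$ of $\zeta_a$. With the speed deficit $z_j=1-v_j/v$, the position $Z_j$ of follower $j$ satisfies

$$Z_j^+-Z_j=h\int_k^{k+1}\big[(1-z_j)e^{\mathrm i\theta_j}-e^{\mathrm ig}\big]dt.\tag{2}$$

Note that $\|z\|$ is non-increasing. We separate the motion into a shift and a deformation:

$$S=\langle Z-\xi\rangle,\qquad Y_j=Z_j-\xi_j-S,\qquad\Delta=\|Y\|.$$

Both $|S|$ and $\Delta$ are $O(h)$ at instant $1$, and they change by $O(h)$ per step. For the headings, put

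$$\mu=\langle\theta\rangle,\qquad x=\theta-\mu,\qquad u=\mu-g,\qquad\sigma=\|x\|+\alpha|u|.$$

Let $\ell_j(k)$ be the number of leader neighbors of $j$. Let $N_j(k)$ be the number of followers $l$ whose current adjacency $A_{jl}(k)$ differs from $A_{jl}$. The annulus bound gives $N_j\lesssim n\Delta+1$.

### 2.2 Main Results

We begin with the dynamics of a slightly deformed group.

**Lemma 2.** Suppose that $\Delta(k)\le n^{-\kappa/2}$ for $k_0\le k\le K$. For these $k$, we have $\|\theta^+-\mu\|\le C\sigma$ and

$$\mu^+=\mu+\langle f\rangle,\qquad x^+=Px+f-\langle f\rangle,\tag{3}$$

where

$$f_j=-\frac{\ell_j}{d_j}u+O\Big(\Big(\alpha+\frac{N_j}{d_j}\Big)\sigma\Big),\qquad\|f\|\le C\alpha|u|+n^{-\kappa/3}\|x\|.\tag{4}$$

There are numbers $\beta_t\ge0$ with $\sum\beta_t\lesssim1$ such that

$$\sigma(k)\le\beta_{k-k_0}\|x(k_0)\|+\alpha\sum_{s=k_0}^k\beta_{k-s}|u(s)|.\tag{5}$$

These statements also hold with $(z,0)$ in place of $(\theta,g)$, and we write $\sigma_z$ for the corresponding $\sigma$. Moreover,

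$$Y^+-Y=\tfrac h2\mathrm ie^{\mathrm i\mu}(x+x^+)+O\big(h(\sigma^2+\sigma\|z\|+\sigma_z)\big),\tag{6}$$

$$S^+-S=\tfrac h2\mathrm ie^{\mathrm i\mu}(u+u^+)+O\big(h(u^2+D_k^2+\sigma^2+\|z\|)\big).\tag{7}$$

**Proof.** Since $N_j=o(d_j)$ and $\ell_j\le Cmr^2$, the leaders have weight at most $C\alpha$ in each average. Hence $\|\theta^+-\mu\|\le C\sigma$. The averaging rule is equivalent to $\theta^+=P\theta+f$ with

$$d_jf_j=\ell_j(g-\theta_j^+)+\sum_l(A_{jl}(k)-A_{jl})(\theta_l-\theta_j^+).$$

This gives (3) and (4), and therefore

$$\|x(k)\|\le\|P^{k-k_0}\|_0\|x(k_0)\|+2\sum_{s=k_0}^{k-1}\|P^{k-1-s}\|_0\big(C\alpha|u(s)|+n^{-\kappa/3}\|x(s)\|\big).$$

By Lemma 1, the kernel acting on $\|x(s)\|$ has total mass at most $1/2$. Iterating the inequality gives (5). For (6) and (7), expand the exponentials in (2) to first order about $\mu(k)$, and use $z_j=\langle z(k)\rangle+O(\sigma_z)$ on $[k,k+1]$. $\square$

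A turn by $D$ shifts the followers sideways by about $\lambda D$. The opposite turn cancels this shift to first order, leaving about $\lambda D^2$. The next theorem gives a range in which this cancellation is valid.

**Theorem 1.** Under Assumptions 1 and 2, the following hold almost surely for large $n$, simultaneously for all $\varepsilon>0$ and all $\varepsilon$-admissible references with

$$h(1+V)\le c_0\alpha.\tag{8}$$

1) At every instant $k$ with $L(k)\le n^{1/2-\kappa}$, we have $|S|\le1/5$ and $\Delta\le n^{-1/2}$, and some follower has a leader neighbor.

2) If $T\le n^{1/2-\kappa}$, these conclusions hold at all instants, $E(k)\to0$, and all speeds tend to $v$.

**Proof.** Put $\Lambda=1+\alpha\sum_{k\le K}|u(k)|$. We argue by induction on $K$. Assume that $|S|\le1/4$ and $\Delta\le n^{-1/2}$ up to instant $K$, and that $\Lambda\le n^{1/2-\kappa/2}$. We shall prove

$$|S(K)|\le\tfrac15,\qquad\Delta(K)\lesssim\alpha+\Lambda/n,\qquad\Lambda\le C(1+T).\tag{9}$$

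All sums over time below stop at or before $K$. By (5), for any sequence with $0\le y(k)\le C$,

$$\sum\sigma\lesssim\Lambda,\qquad\sum\sigma y\lesssim1+\alpha\sum y.\tag{10}$$

In particular $\sum\sigma^2\lesssim1$.

*Step 1: the mean heading.* Let $B(\zeta,r)$ denote the disc with center $\zeta$ and radius $r$, and define

$$\gamma(s)=\frac n{\alpha W}\sum_a|B(\zeta_a-s,r)\cap Q|,\qquad|s|\le\tfrac12 .$$

Lemma 1 gives $c\le\gamma\le C$. Each summand is $Cr$-Lipschitz, and it is locally constant unless $\zeta_a-s$ is within $r$ of $\partial Q$. At most $Cmr$ leaders have this property, so $\gamma$ is $C$-Lipschitz. Extend $\gamma$ to $\mathbb C$ by projecting onto the disc $|s|\le1/2$.

Counting followers in each leader's disc gives $\sum_j\ell_j/W=\alpha(\gamma(S)+\tilde O(n^{-1/2}))>0$. Thus (3) and (4) yield

$$\mu^+-\mu=-\alpha\gamma(S)u+\omega,\qquad|\omega|\lesssim n^{-1/2}\sigma,\qquad\sum|\omega|=o(1).\tag{11}$$

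Admissibility gives $|u|D_k\le\varepsilon D_k$, and so

$$|u^+|\le(1-c\alpha)|u|+D_k+|\omega|,\qquad(u^+)^2\le(1-c\alpha)u^2+D_k^2+2\varepsilon D_k+C|\omega|.$$

Summation gives $\Lambda\le C(1+T)$ and $\alpha\sum u^2\le C(1+V)$.

The same argument for $z$ gives $\alpha\sum\langle z\rangle\le C+o(1)\,\alpha\sum\langle z\rangle$. Hence $\sum\sigma_z\lesssim1$ and $\alpha\sum\|z\|\le C$. By (10), $\sum\sigma\|z\|\lesssim1$.

*Step 2: the shift.* Put $\hat S=S-\frac h2\mathrm ie^{\mathrm i\mu}u$ and $F(s,t)=-\lambda\mathrm ie^{\mathrm it}/\gamma(s)$. By (7),

$$\hat S^+-\hat S=h\mathrm ie^{\mathrm i\mu}u+O\big(h(u^2+D_k^2+\sigma+\|z\|)\big).$$

Eliminate the linear term in $u$ by (11). Since $h\sum\sigma=o(1)$, Step 1 gives

$$\hat S^+-\hat S=F(\hat S,\mu)(\mu^+-\mu)+\omega',\qquad\sum|\omega'|\le C\lambda(1+V)+o(1).$$

We remove the first term by the change of variables of Doss (1977) and Sussmann (1978). Let $\Phi(t,J)$ solve $\partial_t\Phi=F(\Phi,t)$ with $\Phi(0,J)=J$. For $|t|\le\pi$, the map $\Phi(t,\cdot)$ and its inverse are $C$-Lipschitz, and $|\Phi(t,J)-J|\le C\lambda$.

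Define $J(k)$ by $\hat S=\Phi(\mu,J)$. Then $|J^+-J|\le C(|\omega'|+(\mu^+-\mu)^2)$. By (11), $\sum(\mu^+-\mu)^2=o(1)$. Therefore

$$\sum|J^+-J|\le C\lambda(1+V)+o(1).\tag{12}$$

A bound of the same form follows for $|S(K)|$. We fix $c_0$ so small that (8) implies $|S(K)|\le1/5$.

*Step 3: the deformation.* Put $\bar x=\sum_{k<K}e^{\mathrm i\mu}x$ and $\bar f=\sum_{k<K}e^{\mathrm i\mu}f$. Summation by parts gives

$$\Big\|\sum_{k<K}e^{\mathrm i\mu}(x^+-x)\Big\|\le C+C\sum\sigma^2\lesssim1 .$$

Hence (6) gives $Y(K)=h\mathrm i\bar x+\tilde O(h)$, and (3) gives $(I-P)\bar x=\bar f-\langle\bar f\rangle+\tilde O(1)$. By Lemma 1,

$$\Delta(K)\lesssim h(1+\|\bar f\|).$$

Let $\phi$ equal $1$ on $[0,r]$, vanish beyond $r+1/m$, and be linear in between. Define

$$H_j(s)=\frac1{\alpha d_j\gamma(s)}\sum_a\phi(|\xi_j+s-\zeta_a|).$$

An annulus of width $O(1/m)$ contains $\tilde O(1)$ leaders. It follows that $H_j$ and its Lipschitz constant are $\tilde O(1)$. Since $\Delta+h\le2/m$, it also follows that the sum over $a$ at $s=\hat S$ equals $\ell_j+\tilde O(1)$. Now (4) and (11) give

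$$f_j=H_j(\hat S)(\mu^+-\mu)+\tilde O(\sigma/m).$$

With $G_j(t,J)=\int_0^te^{\mathrm it'}H_j(\Phi(t',J))\,dt'$, we have

$$e^{\mathrm i\mu}H_j(\hat S)(\mu^+-\mu)=G_j(\mu^+,J^+)-G_j(\mu,J)+\tilde O\big((\mu^+-\mu)^2+|J^+-J|\big).$$

The main terms telescope, so (10) and (12) give $\|\bar f\|\lesssim1+\Lambda/m$. This completes (9).

The first two bounds in (9) leave a margin much larger than $h$. The hypotheses on $S$ and $\Delta$ therefore persist at $K+1$. In case 1), the hypothesis on $\Lambda$ follows from $\Lambda\le1+L(K)/\lambda$. In case 2), it persists by (9), because $\Lambda$ grows by $O(\alpha)$ per step. In that case $\sum_k(E+\|z\|)<\infty$, which proves convergence. $\square$

**Remark 1.** Take $g\equiv0$ in this proof. For any prescribed accuracy, there is an instant $k_0$ at which $E$ and $\|z\|$ are below that accuracy, while $|S|\le1/5$, $\Delta\lesssim\alpha$ and $L\le C$. Both constructions below start from such an instant.

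The quadratic term in (8) is needed because the followers cut the corners of a zigzag and overtake the leaders.

**Theorem 2.** Under Assumptions 1 and 2, almost surely for large $n$, for every $\varepsilon\in[n^{-1/2},1/4]$ there is an $\varepsilon$-admissible reference with

$$\sup|g|\le2\varepsilon,\qquad hV\le C\alpha,\qquad hT\le C\alpha/\varepsilon,$$

under which the group splits and $E(k)>\varepsilon$ for all large $k$.

**Proof.** Apply Remark 1 with accuracy $\varepsilon^2/n$. Then let $g$ alternate between $2\varepsilon$ and $-2\varepsilon$, switching as soon as $E\le\varepsilon$.

Consider the next $\lceil10/(h\varepsilon^2)\rceil$ steps. While Lemma 2 applies, $\sigma\lesssim\alpha\varepsilon$ and $|\mu^+-\mu|\le C\alpha\varepsilon$. By (6), $\Delta\lesssim\alpha/\varepsilon\le n^{-\kappa}$, so the lemma applies throughout these steps.

The followers' headings differ by $o(\varepsilon)$ and change by $o(\varepsilon)$ per step. The switching rule therefore keeps them in $[-1.1\varepsilon,1.1\varepsilon]$. Each completed stage changes $\mu$ by at least $\varepsilon/2$, so it lasts at least $c/\alpha$ steps. Hence there are at most $C\alpha/(h\varepsilon^2)$ switches.

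In a step without a switch, (2) shows that $\operatorname{Re}Z_j$ increases by at least

$$h(\cos1.1\varepsilon-\cos2\varepsilon-\|z\|)\ge h\varepsilon^2.$$

In a step with a switch, it decreases by at most $h\varepsilon^2$. At the end of the period considered, $\operatorname{Re}Z_j>4$ for all $j$.

Without leader neighbors, the headings remain in a fixed interval of length $o(\varepsilon)$. At most one more switch can occur, and the followers keep moving away. The last stage never ends, so $E>\varepsilon$ throughout it. All jumps are at most $4\varepsilon$, which gives the bounds on $V$ and $T$. $\square$

**Remark 2.** For fixed $\varepsilon$, this reference has $T\le n^{1/2-\kappa}$. Thus (8) is sharp up to the constant, and the linear dependence on $\sum D_k$ in (1) is sharp up to a factor of order $1/r$.

## 3 Loss of Tracking under Arbitrarily Small Turns

### 3.1 Problem Formulation

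The zigzag needs more total variation as its jumps shrink. One might therefore expect a given group to survive any fixed total variation, provided that the jumps and the tolerance are small enough. We show that this is false.

Under Assumptions 1 and 2, put

$$\eta=n^{-\kappa/40},\qquad\rho=\eta n^{-1/2},\qquad w=\eta^{-4}\rho,\qquad t_0=\lambda r/\log n .$$

Then

$$\eta^{-40}\le m\le\eta^{40}\sqrt n,\qquad mw\le\eta^{37},\qquad\alpha\le\eta^{39}\rho.\tag{13}$$

Let $\mathcal G$ be the square grid of mesh $w/10$ in the disc $|s|\le2$. Leader $a$ is *near* follower $j$ at $s\in\mathcal G$ if $\big||\xi_j+s-\zeta_a|-r\big|\le w$. Let $M(s)$ and $M_2(s)$ be the sets of followers with at least one and at least two near leaders, respectively. By Lemma 1, each follower has $\tilde O(1)$ near leaders, and $|M(s)|\lesssim mnw\le\eta^{37}n$.

**Lemma 3.** Almost surely for large $n$, all $s,s'\in\mathcal G$ with $|s-s'|\ge\eta^3/2$ satisfy

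$$|M_2(s)|+|M(s)\cap M(s')|\lesssim\eta^{20}mnw=\eta^{16}mn\rho.$$

### 3.2 Main Results

The construction resembles rowing. If the followers drift a distance $\rho$ past the leaders, their heading changes by about $\alpha\rho/h$. With a dither added, the leaders' neighborhood boundaries catch about $mn\rho$ followers, and the heading changes by about $m\rho^2/h$. This is larger by the factor $n\rho$. A very short backward stroke can therefore undo the turn made during a long glide.

**Theorem 3.** Under Assumptions 1 and 2, the following holds almost surely for large $n$. For every $\varepsilon\in(0,1/4]$ and every $\delta_0>0$, there is an $\varepsilon$-admissible reference, depending on the initial state and having finitely many jumps, such that

$$\max_kD_k\le\delta_0,\qquad\sup|g|\le\varepsilon+\frac C{\log n},\qquad T\le\frac{n^{1/2+\kappa}}h.$$

Under this reference, the group splits at an instant $k_1$ with $L(k_1)\le n^{1/2+\kappa}$, and $E(k)>\varepsilon$ for all large $k$.

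**Proof.** The amplitude $\delta>0$ is chosen last, small in terms of $n$, $\varepsilon$ and $\delta_0$. The constant in $O_n(\cdot)$ may depend on $n$ and the model parameters, but not on $\delta$.

*Step 1: the reference.* Apply Remark 1 with accuracy $\delta^2$. For $k>k_0$, we prescribe $u(k)$ and set $g(k)=\mu(k)-u(k)$. This is causal, because $\mu(k)$ is determined by the state at instant $k-1$. There are two kinds of phase.

- A *glide* has $u=-\delta$ and lasts $\lceil\eta^3/(h\delta)\rceil$ steps.
- A *stroke* has $u=\delta(\chi+1/(6n))$, where $\chi$ runs periodically through $2,-1,-1$. It consists of blocks of $3p$ steps, with $p=\lfloor\sqrt n\rfloor$. Put $b=ph\delta/(2n)$. The stroke stops at the first block boundary where $\mu\le0$, possibly its starting instant, and at the latest after $\lceil\rho/b\rceil$ blocks.

Each phase includes both of its end instants, and consecutive phases are joined by one extra step. A *round* is a glide followed by a stroke. We repeat rounds until a glide ends with $\operatorname{Im}S\le-1-r+t_0$.

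We prove the following by induction on time.

> (H) During the rounds, $\Delta\le w/10$ and $|\mu|\le\eta$, and every stroke ends with $\mu\le0$.

While (H) holds, Lemma 2 gives

$$\sigma\lesssim\alpha\delta,\qquad|\mu^+-\mu|\le C\alpha\delta,\qquad E\le3\delta,\qquad D_k\le4\delta.\tag{14}$$

The errors in (6) and (7) are then $O_n(\delta^2)$. A glide moves $S$ by $-\mathrm i\eta^3(1+O(\eta))$. A block moves it by $\mathrm ie^{\mathrm i\mu}b+O_n(\delta^2)$, so a stroke moves it by at most $2\rho$.

It follows that there are at most $2\eta^{-3}$ rounds, and that the joining steps have total effect $O_n(\delta)$. The shifts $S_0$ at which strokes begin are at least $3\eta^3/4$ apart, and they satisfy

$$|\operatorname{Re}S_0|\le\tfrac14,\qquad-1-r+t_0<\operatorname{Im}S_0\le\tfrac14.\tag{15}$$

In a glide we have $g>\mu$, so the smallest heading cannot decrease. Together with the stopping rule, this gives $\mu\ge-O_n(\delta)$ throughout. A glide raises $\mu$ by at most $C\eta^3/\lambda$. Hence $|\mu|\lesssim\eta^3$ during each glide and at the start of the next stroke.

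*Step 2: one block.* Fix a stroke, and let $s\in\mathcal G$ be closest to its $S_0$. During this stroke, the adjacency of $j$ and $a$ can change only if $a$ is near $j$ at $s$. For a block, define

$$R_j=\frac{2n}{pd_j}\sum_{k\in\text{block}}\ell_j(k)\chi(k),$$

where the sum has $3p$ terms. Since $\chi$ has mean zero, $R_j=0$ if $\ell_j$ is constant in the block. Thus $R$ vanishes outside $M(s)$, and $\|R\|\lesssim1$. It follows that $\|PR\|+|\langle R\rangle|\lesssim\eta^{37}$.

Let $\bar N_j$ be the block average of $N_j$. By (4) and (14),

$$h\sum_{k\in\text{block}}f_j=-b\big[R_j+\tilde O(m\alpha+m\bar N_j/n)\big].\tag{16}$$

Since $N_j\lesssim nw$, the error in the bracket is $\tilde O(\eta^{37})$. Also $h\|x\|\lesssim h\alpha\delta\lesssim\eta^{40}b$.

Sum (3) over the block and put $\bar x=h\sum x$. Both $(I-P)(\bar x+bR)$ and $\langle\bar x+bR\rangle$ are then $\tilde O(\eta^{37}b)$. Lemma 1 gives $\bar x=-bR+\tilde O(\eta^{37}b)$. The mean heading varies by $O_n(\delta)$ within the block, so (6) shows that

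$$Y_j\ \text{changes over the block by}\ -\mathrm ie^{\mathrm i\mu}bR_j+\tilde O(\eta^{37}b).\tag{17}$$

*Step 3: the deformation.* The initial stage and all glides contribute $\tilde O(\alpha)$ to $\Delta$, and an unfinished block contributes $O_n(\delta)$. Summing (17) over the strokes gives $\Delta\lesssim\eta^{-3}\rho=\eta w$. Hence the bound on $\Delta$ in (H) persists.

Call a follower *untouched* if it lies in none of the sets $M(s')$ of the strokes begun so far. For such a follower, (17) gives $|Y_j|\lesssim\eta^{34}\rho$. There are $\tilde O(\eta^{34}n)$ other followers. Counting separately the pairs with and without one of these, we obtain

$$\sum_jN_j\lesssim\eta^{34}n\cdot nw+n(n\eta^{34}\rho+1)\lesssim\eta^{30}n^2\rho.$$

Averaging (16) over $j$ now shows that

$$\mu\ \text{changes over a block by}\ -\frac bh\big[\langle R\rangle+\tilde O(\eta^{30}m\rho)\big].\tag{18}$$

*Step 4: the followers that contribute.* Call $j\in M(s)$ *exceptional* if it lies in $M_2(s)$ or in the set $M(s')$ of an earlier stroke. By Lemma 3, there are $\tilde O(\eta^{13}mn\rho)$ exceptional followers.

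Any other $j\in M(s)$ has exactly one near leader $a$. It starts the stroke with $|Y_j|\lesssim\eta^{34}\rho$, and it moves by $\tilde O(\rho)$ during the stroke. It can therefore have $R_j\ne0$ only if $\xi_j+S_0$ is within $\tilde O(\rho)$ of the circle of radius $r$ about $\zeta_a$. There are $\tilde O(mn\rho)$ such followers.

Thus $|\langle R\rangle|\lesssim m\rho$. By (18), $\mu$ varies during the stroke by $\tilde O(m\rho^2/h)=\tilde O(\eta^2)$. Hence the bound on $|\mu|$ in (H) persists.

Among the followers just counted, $\tilde O(\eta^{1/2}mn\rho)$ satisfy $|\operatorname{Im}(\xi_j+S_0-\zeta_a)|\le\eta^{1/2}r$, by Lemma 1. Call the remaining ones *regular*.

*Step 5: the barrier.* Let $j$ be regular. Near $Z_j$, the neighborhood boundary of its near leader is a graph over the real axis, with slope $O(\eta^{-1/2})$. Let $q$ be the signed height of $Z_j$ above this graph. Since $|\mu|\le\eta$, (17) and the motion of $S$ show that

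$$q\ \text{changes over a block by}\ b\big(1-R_j+\tilde O(\eta^{1/2})\big).\tag{19}$$

This change is $o(h\delta)$. Within a block that starts at height $q_0$, equations (6) and (7), with $p\alpha\le\eta^{40}$, give

$$q=q_0+o(h\delta),\qquad q=q_0+\tfrac12h\delta+o(h\delta),\qquad q=q_0-\tfrac12h\delta+o(h\delta)\tag{20}$$

at the first, second and third instant of each period, respectively.

Suppose that the stroke runs for all $\lceil\rho/b\rceil$ blocks. By (20), $R_j=0$ whenever $|q_0|>h\delta$. Between the first and last block boundaries with $|q|\le h\delta$, if there are any, the net change of $q$ is at most $2h\delta$. Outside this interval, all blocks but at most one have $R_j=0$. The total increase of $q$ is therefore at most $\rho(1+\tilde O(\eta^{1/2}))$. Summing (19) gives

$$b\sum_{\text{blocks}}R_j\ge-\tilde O(\eta^{1/2}\rho).\tag{21}$$

Call a regular follower *caught* if it starts beneath the lower half of the circle, with $-\rho/2\le q<0$. Such a follower is adjacent to its near leader exactly when $q>0$.

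Suppose that a block starts with $q_0\in[h\delta/8,3h\delta/8]$. By (20), the adjacency has the pattern $1,1,0$ in every period. Each period then contributes $2-1=1$ to $\sum\ell_j\chi$. Hence $R_j=2n/d_j\ge2$, and $q$ decreases over the block by (19).

A block cannot carry $q$ across this interval. Therefore $q\le3h\delta/8$ at all block boundaries, and summing (19) gives

$$b\sum_{\text{blocks}}R_j\ge\rho/3\qquad\text{for every caught follower.}\tag{22}$$

It remains to count the caught followers. By (15), the points $\zeta\in Q$ with $\zeta-\mathrm ir-S_0\in[t_0/4,1-t_0/4]^2$ form a rectangle of area at least $t_0/4$. This rectangle contains at least $cmt_0$ leaders.

For each such leader $a$, consider the points $\xi$ for which $\xi+S_0$ is horizontally within $t_0/8$ of $\zeta_a$, and vertically between $\rho/4$ and $\rho/3$ beneath the lower half-circle about $\zeta_a$. This set lies in $Q$, has area $t_0\rho/48$, and is defined by two discs and three half-planes. It contains at least $cnt_0\rho$ points $\xi_j$.

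We obtain at least $ct_0^2mn\rho$ pairs $(j,a)$, of which only $\tilde O(\eta^{13}mn\rho)$ involve exceptional followers. The others give distinct caught followers, since for them $|Y_j|+h=o(\rho)$ at the start of the stroke.

The weights $d_j/W$ are of order $1/n$. Combining (18), (21), (22) and the counts in Step 4, we find that a stroke of full length lowers $\mu$ by at least

$$\frac{m\rho^2}h\big(ct_0^2-\tilde O(\eta^{1/2})\big)\ge\eta^2n^{-o(1)}.$$

The stroke started with $|\mu|\lesssim\eta^3$, so it ends with $\mu\le0$. A shorter stroke does so by definition. This proves (H).

*Step 6: the split.* After the last glide, keep $u=-\delta$ for $\lceil4t_0/(h\delta)\rceil$ further steps, ending at instant $k_1$. These steps add $\tilde O(\alpha)$ to $\Delta$, so (14) remains valid. They change $\mu$ by at most $Ct_0/\lambda\le C/\log n$, and they lower $\operatorname{Im}S$ by at least $3t_0$. Hence $\operatorname{Im}Z_j(k_1)<-r-t_0$ for all $j$, and no follower has a leader neighbor.

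From then on, raise $g$ by $\delta$ whenever $E\le\varepsilon$, and hold it otherwise. As long as there is no contact, all headings remain at most $g(k_1)-\delta/2$. The total rise of $g$ is thus at most $\varepsilon+\delta$, and all angles lie in $[-1,1]$. Consequently

$$(1-z_j)\sin\theta_j-\sin g\le\delta^2-\delta/4<0.$$

The followers keep moving away, so contact never resumes. There are finitely many further jumps, and $E>\varepsilon$ after the last one.

By (14), the reference is admissible and has jumps at most $\delta_0$ once $4\delta\le\min\{\varepsilon,\delta_0\}$. Finally,

$$k_1-k_0\le\frac{C\eta^{-3}n\rho}{h\delta}=\frac{C\eta^{-2}\sqrt n}{h\delta}.$$

Hence both $hT$ and $L(k_1)$ are at most $C\eta^{-2}\sqrt n\le n^{1/2+\kappa}$. $\square$

**Corollary 1.** Under Assumptions 1 and 2, the following hold almost surely for large $n$.

1) Let $\psi\ge0$ satisfy $\psi(0)=0$ and $\psi(x)=o(x)$ as $x\to0$, and let $\varepsilon\in(0,1/4]$. The infimum of $\sum_k\psi(D_k)$ over the $\varepsilon$-admissible references that split the group is zero.

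2) The first assertion of Theorem 1 becomes false if $n^{1/2-\kappa}$ is replaced by $n^{1/2+\kappa}$, even for arbitrarily small $V$.

**Proof.** The bound on $T$ in Theorem 3 is independent of $\varepsilon$ and $\delta_0$. Both claims follow from

$$\sum\psi(D_k)\le T\sup_{0<x\le\delta_0}\frac{\psi(x)}x,\qquad V\le(\delta_0+\varepsilon)T.\qquad\square$$

**Remark 3.** Since $\kappa$ may be taken arbitrarily small, $1/2$ is the exact exponent of accumulated error up to which (8) keeps the group together.

**Remark 4.** The reference in Theorem 3 may change at every sampling instant. The switching rule permits this, because the error is at most $3\delta$ from the end of the initial stage until the split. A rule that also imposes a minimum holding time is not covered.

**Remark 5.** Using a dither to change the effective form of a discontinuity is classical (Zames & Shneydor, 1976). Summing the alignment law to exchange velocity for displacement, as in (17), is akin to the first-order reduction of the Cucker–Smale model on the line (Ha, Kim, Park, & Zhang, 2019).

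## 4 Concluding Remarks

Under Assumptions 1 and 2, with leaders that adopt the reference outright, we identified two limits on dynamic tracking. Corner cutting limits the quadratic variation of the reference to order $\alpha/h$. Sampling at the neighborhood boundary creates a second limit, at accumulated error $n^{1/2+o(1)}$, which persists however small the jumps are.

Several questions remain open. Measured by total variation, the second limit is only located between $n^{1/2-o(1)}$ and $n^{1/2+o(1)}/h$. We have not treated weights $\vartheta<1$ or groups with $\sqrt n$ or more leaders. We also do not know whether a reference chosen independently of the initial state can have the effect of Theorem 3.

## Appendix A. Estimates for the initial positions

**Proof of Lemma 1.** 1) We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet, & Lugosi, 2005, Theorem 5.1). Let $\nu_N$ be the empirical measure of $N$ independent points with law $\nu$. For a class of sets with shatter coefficients $\mathcal S(\cdot)$, put $\Gamma=N^{-1}\log(4\mathcal S(2N)/p_0)$. Each of the inequalities

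$$\nu(B)-\nu_N(B)\le2\sqrt{\Gamma\nu(B)},\qquad\nu_N(B)-\nu(B)\le2\sqrt{\Gamma\nu_N(B)}$$

holds for all $B$ in the class with probability at least $1-p_0$. Our class has polynomial shatter coefficients. Take $p_0=n^{-2}$ and $N\in\{n,m\}$, and apply the Borel–Cantelli lemma.

2) Partition $Q$ into equal squares with side between $r/6$ and $r/3$. Each square contains between $cnr^2$ and $Cnr^2$ points $\xi_j$. Points in equal or side-adjacent squares are neighbors. For real $x$, put

$$\mathcal E_\pm=\langle x\,(I\pm P)x\rangle=\frac1{2W}\sum_{j,l}A_{jl}(x_j\pm x_l)^2.$$

Keeping only the pairs within one square gives $\mathcal E_+\ge c\langle x^2\rangle$.

The mean of $(x_j-x_l)^2$ over two equal or adjacent squares is at most $Cr^{-2}\mathcal E_-$. Join two arbitrary squares by a chain of at most $C/r$ squares, and pick an independent uniform follower in each. By the Cauchy–Schwarz inequality, the corresponding mean for the two end squares is at most $Cr^{-4}\mathcal E_-$. Thus $\langle x^2\rangle\le Cr^{-4}\mathcal E_-$ when $\langle x\rangle=0$.

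The matrix $P$ is self-adjoint for these weights, and its eigenvalues on this subspace have modulus at most $1-cr^4$. Therefore $\|P^t\|_0\le\min\{1,C\sqrt n(1-cr^4)^t\}$. The sum over $t$ is at most $Cr^{-4}\log n$. $\square$

**Proof of Lemma 3.** Let $\mathcal A=\{y:\big||y|-r\big|\le w\}$, so that $|\mathcal A|\le2w$. Let $U$ be the union of the annuli $\zeta_a+\mathcal A$, and let $U_2$ be the set covered at least twice. Put $t=s-s'$. The leaders are independent with density at most one, so

$$\mathbb E|U_2|\le4m^2w^2,\qquad\mathbb E|U\cap(U+t)|\le4m^2w^2+m|\mathcal A\cap(\mathcal A+t)|.$$

Fix the modulus of $y\in\mathcal A$. The condition $y-t\in\mathcal A$ confines the cosine of the angle between $y$ and $t$ to an interval of length at most $4w/|t|$. Hence

$$|\mathcal A\cap(\mathcal A+t)|\le Cw\sqrt{w/|t|}\le C\eta^{37}w.$$

By (13), both expectations are at most $C\eta^{37}mw$.

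Moving one leader changes either area by at most $4w$. By the bounded differences inequality (McDiarmid, 1989), a function of $m$ independent variables with differences at most $d$ exceeds its mean by $y$ with probability at most $\exp(-2y^2/(md^2))$. Take $y=w\sqrt m\log n$ and use $m^{-1/2}\le\eta^{20}$. Both areas are then at most $C\eta^{20}mw\log n$, except with probability $2e^{-c\log^2n}$.

Given the leaders, $|M_2(s)|$ and $|M(s)\cap M(s')|$ are binomial, with means at most $n$ times these areas. Since $\eta^{20}mnw\ge\sqrt n$, Chernoff's inequality gives the stated bound with failure probability smaller than any power of $n$. A union bound over the polynomially many pairs $s,s'$ and the Borel–Cantelli lemma complete the proof. $\square$

## References

Bernardi, S., Eftimie, R., & Painter, K. J. (2021). Leadership through influence: what mechanisms allow leaders to steer a swarm? arXiv:2102.04894.

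Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 323–375.

Cao, Y., & Ren, W. (2012). Distributed coordinated tracking with reduced interaction via a variable structure approach. *IEEE Trans. Autom. Control*, 57(1), 33–48.

Couzin, I. D., Krause, J., Franks, N. R., & Levin, S. A. (2005). Effective leadership and decision-making in animal groups on the move. *Nature*, 433, 513–516.

Doss, H. (1977). Liens entre équations différentielles stochastiques et ordinaires. *Ann. Inst. H. Poincaré B*, 13, 99–125.

Ha, S.-Y., Kim, J., Park, J., & Zhang, X. (2019). Complete cluster predictability of the Cucker–Smale flocking model on the real line. *Arch. Ration. Mech. Anal.*, 231, 319–365.

Liu, Z. X., & Guo, L. (2009). Synchronization of multi-agent systems without connectivity assumptions. *Automatica*, 45(12), 2744–2753.

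Liu, Z. X., Han, J., & Hu, X. M. (2011). The proportion of leaders needed for the expected consensus. *Automatica*, 47(12), 2697–2703.

Liu, Z. X., Wang, L., Wang, J. H., Dong, D., & Hu, X. M. (2016). Distributed sampled-data control of nonholonomic multi-robot systems with proximity networks. arXiv:1609.02174.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 148–188.

Pignotti, C., & Reche Vallejo, I. (2017). Flocking estimates for the Cucker–Smale model with time lag and hierarchical leadership. arXiv:1707.09244.

Ren, W. (2007). Multi-vehicle consensus with a time-varying reference state. *Systems & Control Letters*, 56, 474–483.

Shen, J. (2007). Cucker–Smale flocking under hierarchical leadership. *SIAM J. Appl. Math.*, 68(3), 694–719.

Sussmann, H. J. (1978). On the gap between deterministic and stochastic ordinary differential equations. *Ann. Probab.*, 6, 19–41.

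Tang, G. G., & Guo, L. (2007). Convergence of a class of multi-agent systems in probabilistic framework. *Journal of Systems Science and Complexity*, 20(2), 173–197.

Zames, G., & Shneydor, N. A. (1976). Dither in nonlinear systems. *IEEE Trans. Autom. Control*, 21(5), 660–667.
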